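# Graph Laplacians of Arbitrary Order without Quasi-Uniformity: A Moving Least Squares Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph Laplacians and Moving Least Squares (MLS) are two standard ways to discretize the Laplace–Beltrami operator on a point cloud. The first has symmetric nonnegative weights but low order. The second is consistent to any order, but its weights are signed and nonsymmetric. We combine their advantages on a compact connected $C^\infty$ submanifold of dimension $d$ without boundary, for every noiseless sample with sufficiently small fill distance $h$. No separation is assumed. First, for each fixed $L$, the graph joining points at distance $O(h)$ has symmetric positive weights, depending on the manifold, whose first $L$ nonconstant eigenvectors are *exactly* the sampled eigenfunctions. Second, for each $k\ge3$, MLS fits of degree $k-1$ and one linear program produce symmetric positive weights from the sample, $d$ and $h$ alone. For each fixed eigenvalue, the resulting eigenvectors converge uniformly at the rate $h^{k-2}$. So do the eigenvalues, when read from the logarithms of the eigenvalues of the random walk. For $n$ i.i.d. points whose density is bounded below, the rate is $(\log n/n)^{(k-2)/d}$ with high probability, so a suitable $k$ attains any prescribed power of $n$.

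## 1 Introduction

Graph Laplacians and Moving Least Squares (MLS) both turn a point cloud into a sparse matrix that imitates a differential operator. Graph Laplacians are used in data analysis for their structure, and MLS is used in numerical analysis for its accuracy.

In data analysis, nearby points are joined by edges with symmetric nonnegative weights [6, 11]. The resulting matrix has a real spectrum, obeys a maximum principle, and defines a reversible random walk. Burago, Ivanov and Kurylev [8] proved spectral convergence on weighted nets of a manifold, and rates for random samples followed [14, 9]. For $n$ points in dimension $d$, the rate $n^{-2/(d+4)}$ is known up to logarithms, for eigenvalues [10] and for eigenpairs [15]. Wormell and Reich [27] reduced the bias from second to fourth order in the bandwidth on flat tori, by Sinkhorn normalization. Recent work treats asymptotic expansions [5] and noisy samples [2]. In these results the order does not keep growing with the smoothness of the manifold.

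In numerical analysis, one fits a local polynomial of degree $k-1$. On quasi-uniform points with fill distance $h$, this approximates an operator of order $m$ with error $O(h^{k-m})$ [17, 20]. The same fits recover an unknown manifold [24, 1] and give discrete Laplace–Beltrami operators [18, 16]. Tapiro Moshe, Aizenbud and Sober [25] showed that i.i.d. samples are not quasi-uniform, and that the rate $h^{k-m}$ nevertheless holds at a fixed point with high probability. They name differential equations and unknown manifolds as the intended applications. Pointwise consistency, however, does not control the spectrum of a signed nonsymmetric matrix.

Two known obstructions suggest that one must choose between structure and accuracy. Nonnegative weights cannot approximate the Laplacian beyond second order [22]. On general triangle meshes, no Laplacian supported on the edges is at once symmetric, positive and exact on linear functions [26].

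We show that spectral approximation escapes both obstructions, on smooth closed manifolds and with edges no longer than a constant times the fill distance. If the manifold is known, any fixed number of eigenfunctions can be reproduced with no error. If it is unknown, MLS supplies enough geometry to reach any prescribed order. To our knowledge, these are the first spectral convergence rates of arbitrary order for graph Laplacians computed from a point cloud.

The starting point is to match the random walk with the heat operator $e^{t\Delta}$, which has the same eigenfunctions as $\Delta$. This idea underlies cubature on Wiener space [19] and the analysis in [27]. We also borrow positive quadrature on scattered points [13] and the selection of stencils by linear programming [23, 16]. Exact preservation of eigenpairs has been studied for subgraphs of a given graph [4]. The new difficulty is to obtain symmetry, positivity and high accuracy together at the scale of the fill distance, where truncating the heat kernel makes an error that does not tend to zero. We resolve it by exchanging long edges for short ones, in a way that preserves both symmetry and the action on a prescribed space of functions (Lemma 8).

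## 2 Preliminaries

Throughout, $M\subset\mathbb R^D$ is a compact connected $C^\infty$ submanifold of dimension $d\ge1$ without boundary. We write $\varrho$ for its geodesic distance and $B(x,r)$ for closed geodesic balls. The eigenvalues of $-\Delta$ are $0=\lambda_0<\lambda_1\le\cdots$. The eigenfunctions $\phi_0=1,\phi_1,\dots$ are orthonormal for the normalized volume.

**Definition 1.** The *fill distance* of $X=\{x_1,\dots,x_n\}\subset M$ is
$$h_X=\sup_{x\in M}\min_i|x-x_i|.$$

Fix $h\ge h_X$. To account for clusters, choose a maximal subset $Y\subset X$ with pairwise Euclidean distances greater than $h$. Assign each sample to its nearest point of $Y$, breaking ties by index. Let $N_i$ be the number of samples assigned to the same point as $x_i$. Given parameters $s\ge16$ and $R\ge1$, put $\varepsilon=sh$, $t=\varepsilon^2$, and
$$\theta_{ij}=\frac{1}{N_iN_j}\exp\Big(-\frac{|x_i-x_j|^2}{4\varepsilon^2}\Big)\mathbf 1\{|x_i-x_j|\le R\varepsilon\}.$$

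**Definition 2** (admissible weights). A symmetric matrix $(c_{ij})$ is *admissible* if
$$\theta_{ij}\le c_{ij}\le\beta\,\theta_{ij}\quad\text{for all }i,j,\qquad \beta=200\cdot16^d.$$
Its random walk, stationary distribution and graph Laplacian are
$$W_{ij}=\frac{c_{ij}}{\sum_{j'}c_{ij'}},\qquad \pi_i=\frac{\sum_jc_{ij}}{\sum_{i',j}c_{i'j}},\qquad \mathcal L=\frac{I-W}{t}.$$

The matrix $W$ is self-adjoint in $\ell^2(\pi)$. We denote its eigenvalues by $1=w_0\ge w_1\ge\cdots$, and let $v_0,v_1,\dots$ be corresponding orthonormal eigenvectors. When $w_l>0$, set
$$\hat\lambda_l=-t^{-1}\log w_l.$$

Next we recall the local fit of a manifold, in the spirit of [24, 18, 1]. Fix $k\ge3$. Let $V_i$ be the span of the $d$ leading eigenvectors of $\sum_j\theta_{ij}(x_j-x_i)(x_j-x_i)^\top$. Write $x_j-x_i=(z_{ij},y_{ij})$ in orthonormal coordinates of $V_i\oplus V_i^\perp$. Let $\hat F_i$ minimize
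$$\sum_j\theta_{ij}\,|F(z_{ij})-y_{ij}|^2$$
over polynomial maps $F$ of degree at most $k-1$. Let $\hat\Delta_i$ be the Laplace–Beltrami operator of the graph of $\hat F_i$, in the coordinates $z$. The estimated heat moments are
$$\mu_{i\alpha}=\sum_{0\le a<k/2}\frac{t^a}{a!}\,(\hat\Delta_i^{\,a}z^\alpha)(0),\qquad|\alpha|\le k-1.$$
They are rational functions of the coefficients of $\hat F_i$.

**Definition 3** (MLS weights). The *MLS weights of degree $k-1$* are any admissible weights that minimize
$$\tau(c)=\max_{i,\ |\alpha|\le k-1}\ \frac{\big|\sum_jc_{ij}(z_{ij}^\alpha-\mu_{i\alpha})\big|}{\sum_j\theta_{ij}}.$$

This is a linear program with one variable per edge and one for $\tau$.

Finally, let $T=e^{t\Delta}$, let $p_t$ be its kernel, and put $G(r)=(4\pi t)^{-d/2}e^{-r^2/4t}$. The Minakshisundaram–Pleijel expansion [7, Chapter 2] has leading coefficient $1+O(\varrho^2)$. It gives, for every $\nu>0$, all $x,y\in M$ and $\varepsilon\le1$,
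$$|p_t(x,y)-G(\varrho(x,y))|\le C\varepsilon^{2-d}e^{-\varrho(x,y)^2/5\varepsilon^2}+C_\nu\varepsilon^\nu.\tag{1}$$

## 3 Main Results

**Theorem 1** (exact eigenpairs). *For every $L\ge1$ there are $s,R,h_0$, depending only on $M$ and $L$, with the following property. For every finite $X\subset M$ and every $h$ with $h_X\le h\le h_0$, there are admissible weights such that*
$$\hat\lambda_l=\lambda_l\quad\text{and}\quad W(\phi_l|_X)=w_l\,\phi_l|_X,\qquad l=0,\dots,L.$$
*The vectors $\phi_0|_X,\dots,\phi_L|_X$ are orthonormal in $\ell^2(\pi)$.*

The proof is in Section 5. These weights depend on $M$. The next theorem concerns weights computed from $X$, $h$, $d$ and $k$ alone.

**Theorem 2** (arbitrary order from the data). *For every $k\ge3$ there are $s,R$, depending only on $d$ and $k$, and $h_0,c,C>0$, depending only on $M$ and $k$, with the following property. If $X\subset M$ is finite and $h_X\le h\le h_0$, then the fits above are well defined, and every choice of MLS weights of degree $k-1$ satisfies the following.*

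1. *For every $l$ with $\lambda_l\le ch^{-2}$,*
$$|\hat\lambda_l-\lambda_l|\le C\lambda_l^{k/2}h^{k-2}.$$
2. *Let $\lambda$ be an eigenvalue and $\mathcal I=\{l:\lambda_l=\lambda\}$. If $h\le h_0(M,k,\lambda)$, its eigenspace has an orthonormal basis $(\psi_l)_{l\in\mathcal I}$ with*
$$\max_{l\in\mathcal I}\max_i|v_l(i)-\psi_l(x_i)|\le C(M,k,\lambda)\,h^{k-2}.$$
3. *For every $f\in C^\infty(M)$,*
$$\sup_{j\ge0}\max_i\big|(W^jf|_X)_i-e^{jt\Delta}f(x_i)\big|\le C(M,k,f)\,h^{k-2}.$$

The proof is in Section 6. Part 1 matches eigenvalues index by index, so it excludes spurious eigenvalues in its range. By Weyl's law that range contains of order $h^{-d}$ eigenvalues.

**Corollary 1** (random samples). *Let $x_1,\dots,x_n$ be i.i.d. with a density on $M$ bounded below by $p_0>0$. Take $h=(C_0\log n/n)^{1/d}$, with $C_0$ sufficiently large in terms of $M$ and $p_0$. For large $n$, the conclusions of Theorem 2 hold with probability at least $1-n^{-2}$. In particular, each fixed eigenvalue and its eigenspace are recovered with error*
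$$O\big((\log n/n)^{(k-2)/d}\big).$$

*Proof.* Cover $M$ by $Ch^{-d}$ balls of radius $h/2$. Each has probability at least $cp_0h^d$. Hence $\mathbb P(h_X>h)\le Ch^{-d}e^{-cp_0nh^d}\le n^{-2}$. ∎

The density need not be continuous. If it is also bounded above, as in [25], the expected number of edges is $O(n\log n)$. For $k>2+d/2$ the rate is faster than $n^{-1/2}$. This is consistent with the minimax lower bound of [15], whose target operator depends on the unknown density.

## 4 Bridging the gap between the sample and the manifold

This section collects the estimates that take the place of quasi-uniformity.

We assume from now on that $\operatorname{vol}(M)=1$. This is no loss: dilating $M$, $X$ and $h$ preserves admissibility and changes $\tau$ by a bounded factor, and we use minimality only through the bound $\tau\le C\varepsilon^k$.

The number $h$ is always small in terms of $M$ and all fixed parameters. Constants never depend on $X$ or $h$. We write $Sf=f|_X$ and $\varrho_{ij}=\varrho(x_i,x_j)$, and we use
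$$|x-y|\le\varrho(x,y)\le|x-y|+C|x-y|^3.$$
Fix $r_M\le\operatorname{diam}M$ so small that balls of radius at most $4r_M$ are convex and their normal coordinates are 2-bi-Lipschitz. Diameters are geodesic.

Assign every point of $M$ to its nearest point of $Y$, by the rule used for the samples. The resulting *small cells* $\omega_y$ satisfy
$$\{x\in M:|x-y|\le h/2\}\subset\omega_y\subset\{x\in M:|x-y|\le2h\}.\tag{2}$$
In particular their diameters are at most $5h$. For $x_i\in\omega_y$ put $b_i=\operatorname{vol}(\omega_y)/N_i$. Then $b_i\asymp h^d/N_i$ and $\sum_ib_i=1$.

**Lemma 1.** *(a) For $10h\le r\le2\operatorname{diam}M$ we have $\sum_{x_i\in B(x,r)}b_i\asymp r^d$. The constants depend only on $M$, and only on $d$ if $r\le r_M$.*

*(b) Rescale admissible weights so that $\sum_{i,j}c_{ij}=1$. Then $\pi_i\asymp b_i$ and $c_{ij}\le C\varepsilon^{-d}b_ib_j$. If $|x_i-x_j|\le\varepsilon$, then also $c_{ij}\ge c\,\varepsilon^{-d}b_ib_j$. These constants depend only on $d$.*

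*Proof.* The sum in (a) lies between the volumes of $B(x,r-5h)$ and $B(x,r+5h)$.

For (b), there is a common factor $Z$ such that $c_{ij}\asymp Z\varepsilon^{-d}b_ib_je^{-|x_i-x_j|^2/4t}$ on all edges. Summing over dyadic annuli by (a) gives $\sum_jc_{ij}\asymp Zb_i$. Summing over $i$ gives $Z\asymp1$. ∎

We call a finite-dimensional space $\mathcal U$ of smooth functions on $B(z,r)$ *$K$-regular* if
$$\sup_{B(z,r)}\big(|u|+r|\nabla u|\big)\le K\sup_{B(z,r/16)}|u|\qquad\text{for all }u\in\mathcal U.$$

**Lemma 2.** *Let $\mathcal U$ be $K$-regular on $B(z,r)$, where $K\ge1$ and $160Kh\le r\le2\operatorname{diam}M$. Then*
$$\sup_{B(z,r)}u^2\le Cr^{-d}\sum_{x_i\in B(z,r/8)}b_i\,u(x_i)^2,\qquad u\in\mathcal U.$$
*The same holds with the sum replaced by $\int_{B(z,r/8)}u^2$. The constant depends only on $K$ and $M$, and only on $K$ and $d$ if $r\le r_M$.*

*Proof.* Let $x^*$ maximize $|u|$ on $B(z,r/16)$. The gradient bound gives $|u|\ge|u(x^*)|/2$ on $B(x^*,r/16K)\subset B(z,r/8)$. Apply Lemma 1(a) to this ball, and use $\sup_{B(z,r)}|u|\le K|u(x^*)|$. ∎

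Polynomials of degree at most $q$ in a 2-bi-Lipschitz chart are $K(d,q)$-regular for $r\le r_M$, by scaling and equivalence of norms. Eigenfunctions give a second example.

**Lemma 3.** *The space $\operatorname{span}(\phi_0,\dots,\phi_L)$ is $K(M,L)$-regular on every ball of radius at most $2\operatorname{diam}M$.*

*Proof.* Suppose that $u$ in this space vanishes to infinite order at a point. Its eigencomponents are obtained by applying polynomials in $\Delta$, so they too vanish to infinite order. By Aronszajn's unique continuation theorem [3], an eigenfunction with this property is zero. Hence $u=0$.

By compactness of $M$ and of the unit sphere of the space, there are $q$ and $c>0$ such that the $q$-jet of $u$ at every point has norm at least $c\|u\|_{L^2}$. Let $u_q$ be the Taylor polynomial of degree $q$ in normal coordinates at $z$. For small $r$,
$$\sup_{B(z,r/16)}|u_q|\ge cr^q\|u\|_{L^2},\qquad \sup_{B(z,r)}\big(|u-u_q|+r|\nabla(u-u_q)|\big)\le Cr^{q+1}\|u\|_{L^2}.$$
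So for $r$ below some $r_1(M,L)$, regularity follows from that of polynomials. For $r\ge r_1$ it follows from $\sup_{B(z,r_1/16)}|u|\ge c\|u\|_{L^2}$. ∎

We turn to the graph. For admissible weights, let $\|\cdot\|$ and $\|\cdot\|_1$ be the norms of $\ell^2(\pi)$ and $\ell^1(\pi)$. With the scaling of Lemma 1(b), the energy is
$$\mathcal E(v)=\langle\mathcal Lv,v\rangle=\frac1{2t}\sum_{i,j}c_{ij}(v(i)-v(j))^2.$$
Let $\mathcal H_\Lambda=\operatorname{span}\{\phi_l:\lambda_l\le\Lambda\}$. If $\Lambda\ge\lambda_1$, $r\le r_M$ and $r\sqrt\Lambda$ is bounded, then the Sobolev inequality on balls of radius $r$ and elliptic regularity give
$$\int_M\|u\|_{C^j(B(x,r))}^2\,dx\le C\sum_{a=0}^dr^{2a}\|u\|_{H^{j+a}}^2\le C\Lambda^j\|u\|_{L^2}^2,\qquad u\in\mathcal H_\Lambda.\tag{3}$$
The next proof uses the interpolation argument of [8].

**Lemma 4.** *There is $c_1\in(0,1]$ such that the following holds for all admissible weights and $\lambda_1\le\Lambda\le c_1\varepsilon^{-2}$. Regard $S$ as a map from $\mathcal H_\Lambda$ to $\ell^2(\pi)$.*

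*(a) $\|Su\|\asymp\|u\|_{L^2}$ for $u\in\mathcal H_\Lambda$.*

*(b) If $\mathcal E(v)\le c_1\Lambda\|v\|^2$, then $\|S^*v\|_{L^2}\ge c\|v\|$.*

*All constants depend only on $M$. In particular, they do not depend on $s$ or $R$.*

*Proof.* Split each small cell into sets $U_i$ of volume $b_i$, one for each sample in it. For a vector $v$, let $\tilde v$ equal $v(i)$ on $U_i$. Then $\|\tilde v\|_{L^2}\asymp\|v\|$. By (3) with $r=5h$,
$$\|\widetilde{Su}-u\|_{L^2}\le Ch\sqrt\Lambda\,\|u\|_{L^2}.\tag{4}$$
This proves (a) when $c_1$ is small.

If $x\in U_i$, $y\in U_j$ and $|x-y|\le\varepsilon/2$, then $|x_i-x_j|\le\varepsilon$. Lemma 1(b) therefore gives
$$\iint_{|x-y|\le\varepsilon/2}|\tilde v(x)-\tilde v(y)|^2\,dx\,dy\le C\varepsilon^{d+2}\mathcal E(v).$$
Let $\chi\ge0$ be smooth, equal to 1 on $[0,1/4]$ and to 0 beyond $1/2$. Let $g(x)$ be the average of $\tilde v(y)$ with weight $\chi(|x-y|/\varepsilon)$. The normalized averaging kernel is $O(\varepsilon^{-d})$. Its gradient in $x$ is $O(\varepsilon^{-d-1})$ and has integral zero in $y$. Subtracting $\tilde v(x)$ under the integral and applying Cauchy–Schwarz gives
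$$\varepsilon^{-1}\|g-\tilde v\|_{L^2}+\|\nabla g\|_{L^2}\le C\mathcal E(v)^{1/2}.\tag{5}$$
Also $\|g\|_{L^2}\le C\|v\|$ and $\|g\|_{L^1}\le C\|v\|_1$.

Let $u$ be the projection of $g$ onto $\mathcal H_\Lambda$. Then $\|g-u\|_{L^2}\le\Lambda^{-1/2}\|\nabla g\|_{L^2}$. Under the hypothesis of (b), (4) and (5) give
$$\|v-Su\|\le C(\varepsilon+\Lambda^{-1/2})\mathcal E(v)^{1/2}+Ch\sqrt\Lambda\,\|v\|\le C\sqrt{c_1}\,\|v\|.$$
For small $c_1$ this yields $\langle v,Su\rangle\ge\|v\|^2/2$. Since $\|u\|_{L^2}\le C\|v\|$, part (b) follows. ∎

To pass to the uniform norm we use Nash's argument [21].

**Lemma 5.** *Fix $\Lambda>0$. For admissible weights, small $h$, and all $\lambda\in[0,\Lambda]$,*
$$\|v\|_\infty\le C(M,\Lambda)\big(\|v\|+\|(\mathcal L-\lambda)v\|_\infty\big).$$

*Proof.* With $g$ as above, $\|g-e^{r^2\Delta}g\|_{L^2}\le r\|\nabla g\|_{L^2}$ and $\|e^{r^2\Delta}g\|_{L^2}\le Cr^{-d/2}\|g\|_{L^1}$ for $r\le1$. By (5),
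$$\|v\|\le C\big(r\,\mathcal E(v)^{1/2}+r^{-d/2}\|v\|_1\big),\qquad\varepsilon\le r\le1.\tag{6}$$
Both $W$ and $e^{-\sigma\mathcal L}$ are contractions in $\ell^1(\pi)$ and $\ell^\infty$. Let $\|v\|_1=1$ and $y(\sigma)=\|e^{-\sigma\mathcal L}Wv\|^2$. Lemma 1(b) gives $y(\sigma)\le y(0)\le C\varepsilon^{-d}$.

Choose $C'$ large. While $y\ge C'$, the radius $r=(C'/y)^{1/d}$ lies in $[\varepsilon,1]$, and (6) gives
$$y'=-2\mathcal E(e^{-\sigma\mathcal L}Wv)\le-cy^{1+2/d}.$$
Hence $y(\sigma)\le C\sigma^{-d/2}$ for $\sigma\le1$. By duality, $e^{-\sigma\mathcal L}W$ maps $\ell^2(\pi)$ to $\ell^\infty$ with norm at most $C\sigma^{-d/4}$.

Finally, $I-e^{-\sigma\mathcal L}W=\int_0^\sigma e^{-\sigma'\mathcal L}\mathcal L\,d\sigma'+te^{-\sigma\mathcal L}\mathcal L$. So every $v$ satisfies
$$\|v\|_\infty\le C\sigma^{-d/4}\|v\|+(\sigma+t)\|\mathcal Lv\|_\infty.$$
Take $\sigma=1/(4\Lambda+4)$ and $t\le\sigma$, and absorb the term $(\sigma+t)\lambda\|v\|_\infty$. ∎

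## 5 Proof of Theorem 1

We first state a lemma that yields Theorem 1 and also provides a competitor for the linear program.

Given masses $m_i>0$, a kernel $\kappa=(\kappa_{ij})$ acts on vectors by $(\kappa v)_i=\sum_j\kappa_{ij}m_jv(j)$. In this section, products and adjoints are those of operators on $\ell^2(m)$. We write $|\kappa|_{\max}=\max_{i,j}|\kappa_{ij}|$.

Call $(m,\kappa)$ a *Gaussian pair* if $b_i/4\le m_i\le2b_i$, the kernel $\kappa$ is symmetric, and
$$|\kappa_{ij}-G(\varrho_{ij})|\le\tfrac12G(\varrho_{ij})\ \text{ if }|x_i-x_j|\le R\varepsilon,\qquad\kappa_{ij}=0\ \text{ otherwise}.$$
For such a pair, (2) shows that $m_im_j\kappa_{ij}/\theta_{ij}$ varies over the edges by a factor of at most $3(8\cdot4^d)^2(1+o(1))<\beta$. Hence a constant multiple of $(m_im_j\kappa_{ij})$ is admissible.

**Lemma 6.** *(a) For each $k\ge3$ there are $R,s_0$, depending only on $d$ and $k$, such that for every fixed $s\ge s_0$ and all small $h$ there is a Gaussian pair with*
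$$\|\kappa Sf-STf\|_\infty\le C\varepsilon^k,$$
*uniformly for $f$ in bounded subsets of $C^\infty(M)$.*

*(b) For each $L$ there are $R,s$, depending only on $M$ and $L$, such that for all small $h$ there is a Gaussian pair for which $S\phi_0,\dots,S\phi_L$ are orthonormal in $\ell^2(m)$ and*
$$\kappa S\phi_l=e^{-t\lambda_l}S\phi_l,\qquad l\le L.$$

*Proof of Theorem 1.* Put $\Lambda=\lambda_L/c_1$, and apply Lemma 6(b) to all eigenfunctions in $\mathcal H_\Lambda$. This is not circular, because $c_1$ does not depend on $s$ or $R$. The case $l=0$ gives $\sum_im_i=1$ and $\sum_j\kappa_{ij}m_j=1$. Thus the associated admissible weights have $\pi=m$, and $W$ is the operator $\kappa$.

It remains to check that these eigenpairs come first. If $v\ne0$ is orthogonal to $S\mathcal H_\Lambda$, then $S^*v=0$, so Lemma 4(b) gives $\mathcal E(v)>\lambda_L\|v\|^2$. All remaining eigenvalues of $W$ are therefore below $1-t\lambda_L\le e^{-t\lambda_L}$. ∎

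The proof of Lemma 6 rests on two auxiliary lemmas. The first builds a symmetric kernel of high order, which may have long edges and negative entries.

**Lemma 7.** *For every integer $q\ge0$ there is $C_q$, depending only on $d$ and $q$, with the following property. For fixed $s\ge C_q$ and small $h$, there are masses $m_i\in[b_i/2,3b_i/2]$ and a symmetric kernel $\kappa^0$ with $\sum_j|\kappa^0_{ij}|m_j\le C$ such that*
$$\Big|\sum_im_if(x_i)-\int_Mf\Big|+\|\kappa^0Sf-STf\|_\infty\le C\varepsilon^{q+1},\tag{7}$$
*uniformly for $f$ in bounded subsets of $C^\infty(M)$. Moreover, for every $\nu$,*
$$|\kappa^0_{ij}-G(\varrho_{ij})|\le\frac{C_q}{s}\,\varepsilon^{-d}e^{-\varrho_{ij}^2/8\varepsilon^2}+O(\varepsilon^\nu).\tag{8}$$

*Proof.* Let $H$ be a large multiple of $h$, and choose a maximal $H$-separated set of centers $z\in M$. Attach each small cell $\omega_y$ to a center nearest to $y$. This partitions $M$ into *large cells* with
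$$B(z,H/4)\subset\Omega_z\subset B(z,2H).$$
Polynomials on $\Omega_z$ are taken in normal coordinates at $z$.

*The masses.* Equip the polynomials of degree at most $2q$ with the norm $\|u\|_b^2=\sum_{x_i\in\Omega_z}b_iu(x_i)^2$. Compare the sum with the integral on each small cell, and apply Lemma 2 with $r=2H$. This gives
$$\Big|\int_{\Omega_z}u-\sum_{x_i\in\Omega_z}b_iu(x_i)\Big|\le ChH^d\sup_{B(z,2H)}|\nabla u|\le C\frac hH\,H^{d/2}\|u\|_b.$$
Let the polynomial $g_z$ represent this linear functional. By Lemma 2 again, $\sup_{\Omega_z}|g_z|\le Ch/H$. Fix $H/h$, in terms of $d$ and $q$, so that this is at most $1/2$. The masses $m_i=b_i(1+g_z(x_i))$ integrate polynomials of degree at most $2q$ exactly on each large cell. Taylor's theorem gives the first half of (7).

*The kernel.* Let $\Gamma(x,y)$ be the kernel of the $L^2$ projection $\mathcal P$ onto piecewise polynomials of degree at most $q$. It vanishes unless $x$ and $y$ lie in the same large cell, and $|\Gamma|\le CH^{-d}$ by Lemma 2. Define
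$$\kappa^0_{ij}=\iint\Gamma(x_i,x)\,p_t(x,y)\,\Gamma(x_j,y)\,dx\,dy.$$
This kernel is symmetric. Its absolute row sums are bounded, because $\sum_jm_j|\Gamma(x_j,y)|\le C$.

Put $\mathcal P'f(y)=\sum_jm_j\Gamma(x_j,y)f(x_j)$, so that $\kappa^0Sf=S\mathcal PT\mathcal P'f$. Since the quadrature is exact to degree $2q$, the operator $\mathcal P'$ fixes piecewise polynomials of degree at most $q$, as does $\mathcal P$. Both are bounded in the uniform norm. Hence $\mathcal P'f-f$ and $\mathcal PTf-Tf$ are uniformly $O(H^{q+1})$. Here we use that $T$ is bounded on every Sobolev space, uniformly in $t$. Since $T$ is a contraction in the uniform norm, (7) follows.

In the integral defining $\kappa^0_{ij}$ we have $|\varrho(x,y)-\varrho_{ij}|\le8H$. For $H\le\varepsilon$, estimate (1) and the mean value theorem give
$$|p_t(x,y)-G(\varrho_{ij})|\le\Big(C(d)\frac H\varepsilon+C(M)\varepsilon^2\Big)\varepsilon^{-d}e^{-\varrho_{ij}^2/8\varepsilon^2}+O(\varepsilon^\nu).$$
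For small $h$ we have $C(M)\varepsilon^2\le1/s$. Since $\int\Gamma(x_i,x)\,dx=1$ and $\int|\Gamma(x_i,x)|\,dx\le C(d,q)$, we obtain (8). ∎

The second lemma is the main tool. It exchanges each edge for shorter ones, using a least squares fit near its midpoint.

**Lemma 8** (shortening of edges). *Let $b_i/4\le m_i\le2b_i$ and $160Kh\le r\le2\operatorname{diam}M$. Suppose that each ball $B(z,r)$ carries a $K$-regular space $\mathcal U_z$. For every symmetric kernel $\kappa$ supported on $\{\varrho_{ij}\le r\}$, there is a symmetric kernel $\kappa'$ supported on $\{\varrho_{ij}\le3r/4\}$ such that*
$$|\kappa'|_{\max}\le A|\kappa|_{\max}$$
*and, for every bounded $f$,*
$$\|(\kappa-\kappa')Sf\|_\infty\le Ar^d|\kappa|_{\max}\,\sup_z\inf_{u\in\mathcal U_z}\sup_{B(z,r)}|f-u|.\tag{9}$$
*The constant $A\ge2$ depends only on $K$ and $M$, and only on $K$ and $d$ if $r\le r_M$.*

*Proof.* Choose a maximal $r/8$-separated set of centers $z\in M$. The balls $B(z,r)$ have bounded overlap. For each unordered pair $\{i,j\}$ with $\varrho_{ij}\le r$, choose the midpoint of a minimizing geodesic and assign the pair to a center within $r/8$ of it. This splits $\kappa=\sum_z\kappa_z$ into symmetric kernels, with $\kappa_z$ supported on $B(z,5r/8)\times B(z,5r/8)$.

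Let $P_zv$ be the least squares fit of $v$ from $\mathcal U_z$, using the samples in $B(z,r/8)$ with weights $m_i$. Evaluate it on $X\cap B(z,r)$ and extend it by zero. Its kernel is the reproducing kernel of $\mathcal U_z$ for this discrete inner product, restricted to $B(z,r)\times B(z,r/8)$. By Lemma 2 and Cauchy–Schwarz, its entries are at most $Cr^{-d}$ in absolute value. By Lemma 1(a), both $P_z$ and $P_z^*$ are bounded on $\ell^\infty$.

Define
$$\kappa'=\sum_z\big(\kappa_zP_z+P_z^*\kappa_z-P_z^*\kappa_zP_z\big).$$
This kernel is symmetric. Each nonzero entry of the summand for $z$ joins a point of $B(z,r/8)$ to a point of $B(z,5r/8)$, so its length is at most $3r/4$. The entries of each summand are bounded by $C|\kappa|_{\max}$. Bounded overlap gives the first estimate.

For the second, observe that
$$\kappa-\kappa'=\sum_z(I-P_z)^*\kappa_z(I-P_z).$$
On $X\cap B(z,r)$, the vector $(I-P_z)Sf$ is unchanged if we subtract an element of $\mathcal U_z$ from $f$. The operator $\kappa_z$ reads only values in this ball, and its norm on $\ell^\infty$ is at most $Cr^d|\kappa|_{\max}$. Each summand produces a vector supported in $B(z,r)$. Bounded overlap gives (9). ∎

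Each application costs a fixed factor $A$. Shortening an edge to length $\varepsilon$ therefore costs a power of its length in units of $\varepsilon$, which the Gaussian decay absorbs.

*Proof of Lemma 6.*

**Step 1: the local spaces.** In case (a), use polynomials of degree at most $k-1$ in normal coordinates, at radii $r\le r_M$. In case (b), use $\operatorname{span}(\phi_0,\dots,\phi_L)$ at all radii, as Lemma 3 permits. Let $A$ be the constant of Lemma 8, and put
$$\gamma=\frac{\log A}{\log(4/3)}.$$
In case (a), $A$ depends only on $d$ and $k$. In case (b), it depends only on $M$ and $L$.

**Step 2: a starting kernel $\kappa^1$.** In case (a), apply Lemma 7 with $q=k-1$, and put $\nu=\gamma+k$. Obtain $\kappa^1$ from $\kappa^0$ by deleting the entries with $\varrho_{ij}>r_M/2$. These entries, and the corresponding values of $G$, are $O(\varepsilon^\nu)$. So (7) and (8) hold for $\kappa^1$.

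In case (b), apply Lemma 7 with $q=\lceil\gamma\rceil$, and put $\nu=q+1$. We make two corrections of size $O(\varepsilon^\nu)$.

First let $\mathcal V$ be the span of the products $\phi_l\phi_{l'}$ with $l,l'\le L$. By (7), the discrete Gram matrix of a fixed $L^2$-orthonormal basis of $\mathcal V$ tends to the identity, and the quadrature error on this basis is $O(\varepsilon^\nu)$. Solving the Gram system gives $g\in\mathcal V$ with $\|g\|_\infty=O(\varepsilon^\nu)$ such that the masses $m_i(1+g(x_i))$ integrate $\mathcal V$ exactly. Use these masses from now on. They lie in $[b_i/4,2b_i]$, and they make the vectors $S\phi_l$ orthonormal.

Next, with the new masses, the residuals
$$\xi_l=e^{-t\lambda_l}S\phi_l-\kappa^0S\phi_l$$
are uniformly $O(\varepsilon^\nu)$. The matrix $\langle\xi_l,S\phi_{l'}\rangle$ is symmetric, by orthonormality and the symmetry of $\kappa^0$. Hence
$$\kappa^1_{ij}=\kappa^0_{ij}+\sum_{l\le L}\big(\xi_l(i)\phi_l(x_j)+\phi_l(x_i)\xi_l(j)\big)-\sum_{l,l'\le L}\langle\xi_l,S\phi_{l'}\rangle\,\phi_l(x_i)\phi_{l'}(x_j)$$
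is symmetric. It satisfies (8) with the chosen $\nu$, and $\kappa^1S\phi_l=e^{-t\lambda_l}S\phi_l$ for $l\le L$.

**Step 3: removing the long edges.** Put $r_a=(4/3)^a\varepsilon$. For $a\ge1$, let $\kappa^{[a]}$ consist of the entries of $\kappa^1$ with $|x_i-x_j|>R\varepsilon$ and $r_{a-1}<\varrho_{ij}\le r_a$. It vanishes unless $(4/3)^a>R$ and $r_a\le2\operatorname{diam}M$. In case (a), it also vanishes unless $r_a\le r_M$. For $s\ge C_q$, estimate (8) gives
$$|\kappa^{[a]}|_{\max}\le2\varepsilon^{-d}\exp\big(-\tfrac18(4/3)^{2a-2}\big)+C\varepsilon^\nu.\tag{10}$$

Take $s\ge160K$ as well. Apply Lemma 8 to $\kappa^{[a]}$ successively at the radii $r_a,r_{a-1},\dots,r_1$. Let $\kappa^2$ be the sum over $a$ of the resulting kernels. It is symmetric and supported on $\{\varrho_{ij}\le\varepsilon\}$. The sum of $A^a$ over the relevant $a$ is $O(\varepsilon^{-\gamma})$, so
$$|\kappa^2|_{\max}\le2\varepsilon^{-d}\sum_{(4/3)^a>R}A^a\exp\big(-\tfrac18(4/3)^{2a-2}\big)+C\varepsilon^{\nu-\gamma}.$$
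The series converges. Choose $R$, in terms of $A$ and $d$, so that the first term is at most $G(\varepsilon)/8$. Then $|\kappa^2|_{\max}\le G(\varepsilon)/4$ for small $h$.

Now take $s$ large in terms of $R$, $C_q$ and $d$. By (8), for small $h$,
$$|\kappa^1_{ij}-G(\varrho_{ij})|\le\tfrac14G(\varrho_{ij})\qquad\text{whenever }|x_i-x_j|\le R\varepsilon.$$
Since $G$ is decreasing, the kernel
$$\kappa_{ij}=\kappa^1_{ij}\,\mathbf 1\{|x_i-x_j|\le R\varepsilon\}+\kappa^2_{ij}$$
forms a Gaussian pair with $m$.

**Step 4: accuracy.** In case (b), the right side of (9) vanishes for $f=\phi_l$ at every application. Thus $\kappa S\phi_l=\kappa^1S\phi_l$, as required.

In case (a), the approximation error in (9) is $O(r^k)$. By (10),
$$\|(\kappa-\kappa^1)Sf\|_\infty\le C\sum_aA^a\,|\kappa^{[a]}|_{\max}\,r_a^{d+k}\le C\varepsilon^k+C\varepsilon^{\nu-\gamma}\le C\varepsilon^k.$$
Together with (7), this proves (a). ∎

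## 6 Spectral accuracy of the MLS weights

We now prove Theorem 2. The local fits estimate the heat moments to order $\varepsilon^k$, so Lemma 6(a) shows that the linear program has a small optimal value. Any minimizer is then consistent with $T$. Symmetry turns consistency into spectral convergence, and positivity makes the convergence uniform.

Fix $R$ and $s$ as in Lemma 6(a). Take $s$ large enough that Lemma 2 applies, with $r=\varepsilon$, to polynomials of degree at most $k-1$. These choices depend only on $d$ and $k$. Put
$$T_k=\sum_{0\le a<k/2}\frac{t^a\Delta^a}{a!}.$$
Taylor's formula for the heat semigroup gives
$$\|Tf-T_kf\|_\infty\le C\varepsilon^k\|f\|_{C^{k+1}}.\tag{11}$$
Let $z_i(x)$ be the coordinates of the projection of $x-x_i$ onto $V_i$. The functions $z_i^\alpha$ with $|\alpha|\le k-1$ lie in a bounded subset of $C^\infty(M)$ that does not depend on $X$.

**Lemma 9.** *For small $h$, the planes $V_i$ and the fits $\hat F_i$ are uniquely defined, and*
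$$|\mu_{i\alpha}-(T_kz_i^\alpha)(x_i)|\le C\varepsilon^k.$$

*Proof.* Normalize the matrix defining $V_i$ by $\sum_j\theta_{ij}$. Along each edge, the component of $x_j-x_i$ normal to $M$ at $x_i$ is $O(\varepsilon^2)$. So the matrix differs by $O(\varepsilon^3)$ from its compression to the tangent space. By Lemma 2, applied to linear functions, that compression has $d$ eigenvalues at least $c\varepsilon^2$. Hence $V_i$ is unique, and its angle to the tangent space is $O(\varepsilon)$ [12].

Near $x_i$, the manifold is therefore the graph of a map $F_i$ over $V_i$, whose derivatives of each order are bounded uniformly in $i$. Let $F_i^0$ be its Taylor polynomial of degree $k-1$ at 0. Then $y_{ij}=F_i^0(z_{ij})+O(\varepsilon^k)$ along the edges.

By Lemma 2 the least squares fit is unique. It is an orthogonal projection, so $\hat F_i-F_i^0$ has weighted root mean square $O(\varepsilon^k)$. Lemma 2 bounds it by $C\varepsilon^k$ on $\{|z|\le\varepsilon/2\}$. Consequently
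$$|\partial^\alpha(\hat F_i-F_i)(0)|\le C\varepsilon^{k-|\alpha|},\qquad|\alpha|\le k-1.$$
For the graph of a map $F$, the number $(\Delta^az^\alpha)(0)$ is a smooth function of the derivatives of $F$ at 0 of order at most $2a$. Replacing $F_i$ by $\hat F_i$ changes it by $O(\varepsilon^{k-2a})$. Multiply by $t^a/a!$ and sum. ∎

**Lemma 10.** *The MLS weights satisfy*
$$\|(WS-ST)f\|_\infty\le C\varepsilon^k\|f\|_{C^{k+1}},\qquad f\in C^\infty(M),\tag{12}$$
*and, for $\lambda_1\le\Lambda\le c_1\varepsilon^{-2}$,*
$$\|(WS-ST)u\|\le C(t\Lambda)^{k/2}\|u\|_{L^2},\qquad u\in\mathcal H_\Lambda.\tag{13}$$

*Proof.* Take the Gaussian pair of Lemma 6(a). By (11) and Lemma 9,
$$\sum_j\kappa_{ij}m_jz_{ij}^\alpha=\mu_{i\alpha}+O(\varepsilon^k),\qquad\sum_j\kappa_{ij}m_j=1+O(\varepsilon^k).$$
The associated admissible weights therefore have $\tau\le C\varepsilon^k$, and so does every minimizer. Since $c_{ij}\ge\theta_{ij}$, the MLS weights satisfy
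$$\sum_jW_{ij}z_{ij}^\alpha=(T_kz_i^\alpha)(x_i)+O(\varepsilon^k),\qquad|\alpha|\le k-1.$$
Expand $f$ to degree $k-1$ in the chart $z_i$. The matrix $W$ is stochastic, and $T_k$ has order at most $k-1$. Hence
$$|(WSf)_i-T_kf(x_i)|\le C\varepsilon^k\|f\|_{C^k(B(x_i,2R\varepsilon))}.\tag{14}$$
With (11), this gives (12).

For (13), square (14), sum against $\pi_i\asymp b_i$, and apply (3) with $r=2R\varepsilon+5h$. The remaining function $(T-T_k)u$ lies in $\mathcal H_\Lambda$ and has norm at most $(t\Lambda)^{k/2}\|u\|_{L^2}$. Lemma 4(a) bounds its samples. ∎

The last ingredient is a form of the Davis–Kahan argument [12].

**Lemma 11.** *Let $\mathsf A$ and $\mathsf B$ be self-adjoint operators on finite-dimensional spaces $E$ and $E'$, with $\mathsf B\le b$. Let $J:E'\to E$ satisfy $\|Ju\|\ge\sigma\|u\|$ for some $\sigma>0$, and $\|\mathsf AJ-J\mathsf B\|\le\eta$. Then $\mathsf A$ has at least $\dim E'$ eigenvalues not exceeding $b+\eta/\sigma$.*

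*Proof.* Let $P$ be the spectral projection of $\mathsf A$ onto $(b+\eta/\sigma,\infty)$. On its range, $\mathsf A\ge b+\zeta$ for some $\zeta>\eta/\sigma$. The identity
$$PJ=\int_0^\infty e^{-x\mathsf A}P(\mathsf AJ-J\mathsf B)e^{x\mathsf B}\,dx$$
gives $\|PJ\|\le\eta/\zeta<\sigma$. Thus $(I-P)J$ is injective. ∎

*Proof of Theorem 2.*

**Eigenvalues.** The case $l=0$ is trivial. Let $l\ge1$ and $t\lambda_l\le c_2$, with $c_2$ small. Apply Lemma 11 with $\mathsf A=I-W$, $\mathsf B=I-T$ and $J=S$ on $\operatorname{span}(\phi_0,\dots,\phi_l)$. By Lemma 4(a) and (13),
$$1-w_l\le1-e^{-t\lambda_l}+C(t\lambda_l)^{k/2}.\tag{15}$$
In particular, $\mathcal E(v)\le C'\lambda_l\|v\|^2$ on $E'=\operatorname{span}(v_0,\dots,v_l)$, for a constant $C'\ge1$.

Put $\Lambda=C'\lambda_l/c_1$. If $c_2$ is small, then $\Lambda\le c_1\varepsilon^{-2}$, and Lemma 4(b) shows that $S^*:E'\to\mathcal H_\Lambda$ is bounded below. Taking adjoints in (13) gives $\|S^*W-TS^*\|\le C(t\lambda_l)^{k/2}$. Apply Lemma 11 again, with $\mathsf A=I-T$ on $\mathcal H_\Lambda$, $\mathsf B=I-W$ on $E'$, and $J=S^*$. This gives
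$$1-e^{-t\lambda_l}\le1-w_l+C(t\lambda_l)^{k/2}.\tag{16}$$
By (15) and (16), $|w_l-e^{-t\lambda_l}|\le C(t\lambda_l)^{k/2}$. For small $c_2$ both numbers exceed $1/2$. Taking logarithms and dividing by $t$ proves part 1.

**Heat flow.** Put $f_0=f-\int_Mf$. Since $WS-ST$ annihilates constants,
$$W^jSf-ST^jf=\sum_{a=0}^{j-1}W^{j-1-a}(WS-ST)T^af_0.$$
The spectral theorem and Sobolev embedding give $\|T^af_0\|_{C^{k+1}}\le C_fe^{-at\lambda_1}$. The matrix $W$ is a contraction on $\ell^\infty$. So (12) bounds the sum by $C_f\varepsilon^k/t$, which proves part 3.

Averaging this estimate against the stationary distribution and letting $j\to\infty$ also gives
$$\Big|\sum_i\pi_if(x_i)-\int_Mf\Big|\le C_f\,\varepsilon^{k-2}.\tag{17}$$

**Eigenvectors.** Let $P$ be the orthogonal projection onto $\operatorname{span}\{v_l:l\in\mathcal I\}$, and put $\lambda'=(1-e^{-t\lambda})/t$. For $l\in\mathcal I$, estimate (12) shows that $\xi=(\mathcal L-\lambda')S\phi_l$ satisfies $\|\xi\|_\infty\le C\varepsilon^{k-2}$. The vector $e=(I-P)S\phi_l$ solves
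$$(\mathcal L-\lambda')e=(I-P)\xi.$$
By part 1 and the ordering of the eigenvalues, those of $\mathcal L$ with indices outside $\mathcal I$ stay a fixed distance from $\lambda'$ when $h$ is small. Hence $\|e\|\le C\varepsilon^{k-2}$.

Lemma 5 shows that the vectors $v_l$, $l\in\mathcal I$, are uniformly bounded, so $\|P\xi\|_\infty\le C\varepsilon^{k-2}$. A second application of Lemma 5 gives $\|e\|_\infty\le C\varepsilon^{k-2}$. Thus, in the uniform norm,
$$S\phi_l=\sum_{l'\in\mathcal I}U_{ll'}v_{l'}+O(\varepsilon^{k-2}),\qquad U_{ll'}=\langle S\phi_l,v_{l'}\rangle.$$
Applying (17) to the products $\phi_l\phi_{l'}$ gives $UU^\top=I+O(\varepsilon^{k-2})$. By polar decomposition, $U$ is within $O(\varepsilon^{k-2})$ of an orthogonal matrix $U^0$. The functions $\psi_{l'}=\sum_{l\in\mathcal I}U^0_{ll'}\phi_l$ satisfy part 2. ∎

**Remark 1** (other selection rules). Minimality was used only to obtain $\tau\le C\varepsilon^k$. Theorem 2 therefore holds for all admissible weights satisfying such a bound, with constants depending on it. In particular, the linear program need not be solved exactly.

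**Remark 2** (the logarithm). The eigenvalues of $\mathcal L$ itself approximate $(1-e^{-t\lambda_l})/t=\lambda_l-t\lambda_l^2/2+\cdots$. The second-order error forced by positivity is still present, but it is a known function of $\lambda_l$, and $\hat\lambda_l$ removes it. Appendix A shows that some such correction is necessary in Theorem 1.

## 7 Conclusion

On a smooth closed manifold, symmetry, positivity and short edges place no bound on the spectral order of a graph Laplacian. Every sufficiently dense sample carries a graph that reproduces a fixed number of eigenfunctions exactly. When the manifold is unknown, the rate $h^{k-2}$ of MLS for second derivatives is attained by the eigenvectors, the logarithmic eigenvalues and the random walk of a graph computed from the data. Neither result needs quasi-uniformity, so both apply to random samples.

The constants $s$, $R$ and $\beta$ have not been optimized, and we have not studied the method numerically. The linear program is sparse but couples all vertices. We have not treated boundaries or noise, and we do not claim optimal rates for manifolds of finite smoothness.

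## Appendix A: Failure of high order without the logarithm

The following is a spectral version of the second-order barrier for monotone schemes [22].

**Proposition 1.** *Let $X$ be a finite subset of the unit circle with at least two points, and put $\delta=\max_i\min_{j\ne i}|x_i-x_j|$. Let $(\mathcal Lv)_i=\sum_jq_{ij}(v(i)-v(j))$ with $q_{ij}\ge0$. Suppose that $\mathcal L$ multiplies the samples of $\cos\vartheta$ and $\sin\vartheta$ by $a_1$, and those of $\cos2\vartheta$ and $\sin2\vartheta$ by $a_2$. Then $a_2\le(4-\delta^2)a_1$.*

*Proof.* Choose $i$ attaining $\delta$, and measure angles from $x_i$. Evaluating at $x_i$ gives
$$a_1=\sum_jq_{ij}(1-\cos\vartheta_j),\qquad a_2=\sum_jq_{ij}(1-\cos2\vartheta_j).$$
Now use $4(1-\cos\vartheta_j)-(1-\cos2\vartheta_j)=|x_i-x_j|^2(1-\cos\vartheta_j)$. ∎

The corresponding eigenvalues of $-\Delta$ have ratio 4. For quasi-uniform $X$ we have $\delta\asymp h_X$. So exact eigenvectors force an error of order at least $h_X^2$ in the untransformed eigenvalues, however $\mathcal L$ is scaled.

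## References

[1] E. Aamari and C. Levrard. Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.* 47, 2019.

[2] D. Ageev and Y. Aizenbud. Spectral stability and convergence of the unnormalized graph Laplacian on noisy point clouds. arXiv:2611.23573, 2026.

[3] N. Aronszajn. A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order. *J. Math. Pures Appl.* 36, 1957.

[4] C. Babecki, S. Steinerberger and R. R. Thomas. Spectrahedral geometry of graph sparsifiers. arXiv preprint, 2023.

[5] E. Bae and W. Polonik. First-order asymptotic expansions for spectral convergence of normalized graph Laplacians constructed from samples on manifolds. arXiv:2611.13623, 2026.

[6] M. Belkin and P. Niyogi. Laplacian eigenmaps for dimensionality reduction and data representation. *Neural Comput.* 15, 2003.

[7] N. Berline, E. Getzler and M. Vergne. *Heat Kernels and Dirac Operators*. Springer, 1992.

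[8] D. Burago, S. Ivanov and Y. Kurylev. A graph discretization of the Laplace–Beltrami operator. *J. Spectr. Theory* 4, 2014.

[9] J. Calder and N. García Trillos. Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs. *Appl. Comput. Harmon. Anal.* 60, 2022.

[10] X. Cheng and N. Wu. Eigen-convergence of Gaussian kernelized graph Laplacian by manifold heat interpolation. *Appl. Comput. Harmon. Anal.* 61, 2022.

[11] R. R. Coifman and S. Lafon. Diffusion maps. *Appl. Comput. Harmon. Anal.* 21, 2006.

[12] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.* 7, 1970.

[13] F. Filbir and H. N. Mhaskar. A quadrature formula for diffusion polynomials corresponding to a generalized heat kernel. *J. Fourier Anal. Appl.* 16, 2010.

[14] N. García Trillos, M. Gerlach, M. Hein and D. Slepčev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator. *Found. Comput. Math.* 20, 2020.

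[15] N. García Trillos, C. Li and R. Venkatraman. Minimax rates for the estimation of eigenpairs of weighted Laplace–Beltrami operators on manifolds. arXiv preprint, 2025.

[16] S. W. Jiang, R. Li, Q. Yan and J. Harlim. Generalized finite difference method on unknown manifolds. *J. Comput. Phys.* 502, 2024.

[17] D. Levin. The approximation power of moving least-squares. *Math. Comp.* 67, 1998.

[18] J. Liang and H. Zhao. Solving partial differential equations on point clouds. *SIAM J. Sci. Comput.* 35, 2013.

[19] T. Lyons and N. Victoir. Cubature on Wiener space. *Proc. R. Soc. Lond. A* 460, 2004.

[20] D. Mirzaei. Analysis of moving least squares approximation revisited. *J. Comput. Appl. Math.* 282, 2015.

[21] J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* 80, 1958.

[22] A. M. Oberman. Convergent difference schemes for degenerate elliptic and parabolic equations: Hamilton–Jacobi equations and free boundary problems. *SIAM J. Numer. Anal.* 44, 2006.

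[23] B. Seibold. Minimal positive stencils in meshfree finite difference methods for the Poisson equation. *Comput. Methods Appl. Mech. Engrg.* 198, 2008.

[24] B. Sober and D. Levin. Manifold approximation by moving least-squares projection (MMLS). *Constr. Approx.* 52, 2020.

[25] S. Tapiro Moshe, Y. Aizenbud and B. Sober. Moving least squares without quasi-uniformity: a stochastic approach. arXiv:2601.13782, 2026.

[26] M. Wardetzky, S. Mathur, F. Kälberer and E. Grinspun. Discrete Laplace operators: no free lunch. *Symposium on Geometry Processing*, 2007.

[27] C. L. Wormell and S. Reich. Spectral convergence of diffusion maps: improved error bounds and an alternative normalization. *SIAM J. Numer. Anal.* 59, 2021.
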